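\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cnd}{Condition}
\newtheorem{lemma}{Lemma}

\def\ex{{\rm E\,}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tF}{\tilde F}
\newcommand{\tG}{\tilde G}
\newcommand{\tg}{\tilde g}
\newcommand{\ow}{\overline{w}_n}
\newcommand{\uw}{\underline{w}_n}
\newcommand{\step}{1_{(-\infty,0]}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Honest confidence bands of asymptotically minimal width for the
distribution function in normal deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution function $F$ is observed through additive normal errors
of known variance. We give a confidence band that is valid for every
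$F$ and every sample size. On intervals where $F$ has a positive
continuous density, its width is asymptotically the smallest, constant
included, that a procedure valid for all distributions can have at this
particular $F$. Nothing is assumed about $F$ elsewhere. The minimal
width depends on the tails of $F$, and we compute it for four types of
tail. We also find it for symmetric stable errors of index $\lambda<2$,
under a lower bound on the density if $\lambda\geq1$.
\end{abstract}

\section{Introduction and results}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of $X=Y+Z$,
where the measurement error $Z$ is independent of $Y$ and has a known
density $k$. We write $F$ for the unknown distribution function of $Y$,
$f$ for its density where this exists, and $G$ and $g$ for the
distribution function and the density of $X$. Distribution functions are
identified with the corresponding measures. We ask how accurately a
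confidence band can locate the distribution of $Y$ when $k$ is {\em
supersmooth}, that is, when its characteristic function $\phi_k$ decays
exponentially. The main example is the normal density.

Most of the work on confidence bands in this model concerns the density.
\citet{bissantz} treat ordinary smooth errors. For errors of normal
type, \citet{vanes} showed that the random error of the deconvolution
kernel estimator with bandwidth $h$ is essentially a single cosine of
period $2\pi h$. They deduced a Rayleigh limit for its supremum and
suggested its use for confidence bands. Bands that allow supersmooth
errors were later constructed by \citet{lounici} and \citet{kato}. These
results control the distance of an estimator to its expectation. A band
for $f$ itself needs in addition a bound on the bias, which has to be
assumed, cf.\ \citet{low}. The known minimax rates for $F$ under
supersmooth errors also refer to given smoothness classes, see
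\citet{fan} and \citet{dattner}. This is a serious matter, since over
classes of finite smoothness the bias is the dominant part of the error.

For the distribution function one can do without such assumptions, just
as Kolmogorov's band does in the absence of errors. It suffices to
collect all distributions whose convolution with $k$ passes a goodness
of fit test. This is the method of strict bounds of \citet{stark}, and
the $F$-localization of \citet{ignatiadis}. The resulting band is {\em
honest}, meaning that its coverage is guaranteed for all $F$. To our
knowledge, it has not been determined how narrow an honest band can be
at a given $F$, or whether one band can attain this width at different
$F$ simultaneously. We answer both questions for normal errors.

For a candidate distribution $\tF$ let $\tG$ and $\tg$ denote the
corresponding distribution and density of the observations, and let
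$G_n$ be the empirical distribution. Put
\[
\cC_n=\Big\{\tF:\ \sup_I\Big|\sqrt{\tG(I)}-\sqrt{G_n(I)}\Big|\leq\rho_n\Big\},
\qquad \rho_n=5\sqrt{\frac{\log 3n}{n}},
\]
where $I$ runs through all intervals, and define
\begin{equation}\label{band}
L_n(x)=\inf_{\tF\in\cC_n}\tF(x),\qquad U_n(x)=\sup_{\tF\in\cC_n}\tF(x).
\end{equation}
If $\cC_n$ is empty we set $L_n=0$ and $U_n=1$. The constraints are
linear in $\tF$, and there is no bandwidth to choose. Lemma
\ref{reduction} below shows that for all $F$, $k$ and $n$
\begin{equation}\label{coverage}
P_F\big(L_n(x)\leq F(x)\leq U_n(x)\text{ for all }x\in\R\big)\geq1-n^{-2}.
\end{equation}
We study the width of the band on a compact interval $J$, under a purely
local condition.

\begin{cnd}\label{condf}
On an open interval containing $J$, the distribution $F$ has a positive
continuous density $f$.
\end{cnd}

Throughout we write $\ell=\log n$ and $r_n=\ell^{-1/4}$. Let $k$ be
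standard normal. For a bounded measurable real function $q$, the
function $p=q*k$ is entire, and $n^{-1}\sum q(X_j)$ is an unbiased
estimator of $\int p\,dF$. Let $\cP_n=\cP_n(F)$ be the set of all
$p=q*k$ such that
\[
p\geq0\text{ on }\R,\qquad \int p\,dF\leq1,\qquad
\int q^2\,dG\leq n,\qquad \sup|q|\leq n.
\]
The growth of $p$ off the real axis measures its local frequency.
Accordingly, we define the {\em resolution} $h_n(x)$ by
\begin{equation}\label{hn}
\frac1{h_n(x)}=\frac1{r_n}\log\,\sup\big\{|p(z)|:\ p\in\cP_n,\
z\in\mathbb{C},\ |z-x|\leq r_n\big\}.
\end{equation}
The function $p(y)=\frac12+\frac12\cos(\sqrt\ell\,(y-x))$ belongs to
$\cP_n$, because it corresponds to
$q(u)=\frac12+\frac12\sqrt n\cos(\sqrt\ell\,(u-x))$. Hence for every $F$
\begin{equation}\label{universal}
h_n(x)\leq(1+o(1))\,\ell^{-1/2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $k$ be standard normal and assume Condition \ref{condf}.
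\begin{itemize}
\item[(a)] With probability one, uniformly in $x\in J$,
\[
\frac{U_n(x)-F(x)}{\pi h_n(x)f(x)}\to1,\qquad
\frac{F(x)-L_n(x)}{\pi h_n(x)f(x)}\to1 .
\]
\item[(b)] Let $\alpha,\eta\in(0,1)$ and $x_n\in J$. Let $U_n'$ be any
statistics with $P_{\tF}(\tF(x_n)\leq U_n')\geq1-\alpha$ for all $\tF$
that have an infinitely differentiable density. Then
\[
\liminf_{n\to\infty}P_F\big(U_n'-F(x_n)\geq
(1-\eta)\pi h_n(x_n)f(x_n)\big)\geq1-\alpha .
\]
The corresponding statement holds for lower confidence limits.
\end{itemize}
\end{theorem}

Thus the band has asymptotic width $2\pi h_nf$, and every honest
interval of level $1-\alpha$ has at least $1-\eta$ times this width with
probability at least $1-2\alpha-o(1)$. The competitor in (b) may be
designed for the true $F$ and for the single point $x_n$. To first order
nothing is lost by not knowing $F$, by asking for simultaneous coverage,
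or by raising the level to $1-n^{-2}$. Away from $J$ the distribution
may have atoms, gaps and arbitrary tails. These features do affect
$h_n$, as the next theorem shows.

\begin{theorem}\label{thm:values}
Let $k$ be standard normal. In (i)--(iii) assume that $F$ has a positive
continuous density on $\R$, with the stated behaviour as $|y|\to\infty$.
The following relations hold uniformly in $x\in J$.
\begin{itemize}
\item[(i)] If $\log f(y)=o(y^2)$, then $h_n(x)\sim(\log n)^{-1/2}$.
\item[(ii)] If $\log f(y)\sim-y^2/(2\tau^2)$, then
\[
h_n(x)\sim\Big(\frac{\tau^2}{1+\tau^2}\,\frac{\kappa\coth\kappa}{\log n}\Big)^{1/2},
\qquad\text{where }\sinh\kappa=\frac1{\tau\sqrt2}.
\]
\item[(iii)] If $\log f(y)\sim-|y/\tau|^\beta$ with $\beta>2$, then
\[
h_n(x)\sim\tau\gamma^{1/\beta}\,\frac{\beta-1}{\beta}
\Big(\frac{\beta-2}{\beta}\,\frac{\log\log n}{\log n}\Big)^{1-1/\beta},
\qquad\gamma=\frac{\sqrt\pi\,\Gamma(\beta/2)}{2\Gamma((\beta+1)/2)}.
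\]
\item[(iv)] If $F$ is concentrated on a bounded interval $(a,b)\supset
J$ and has a positive continuous density there, then
\[
h_n(x)\sim\sqrt{(x-a)(b-x)}\ \frac{\log\log n}{\log n}.
\]
\end{itemize}
\end{theorem}

To first order the two boundaries of the band are the graph of $F$
shifted by $\pm\pi h_n$. In case (i) the horizontal width
$2\pi/\sqrt{\log n}$ does not depend on $F$. It is one period of the
cosine of \citet{vanes}, taken at the bandwidth where the factor
$\exp(1/(2h^2))$ in their normalisation reaches $\sqrt n$. For lighter
tails the band becomes narrower without being told so, in (iii) and (iv)
even in order of magnitude.

The choice of the test matters. Let $F$ be normal with variance
$\tau^2$, and replace $\cC_n$ by the set
$\{\tF:\sup|\tG-G_n|\leq(\log(2/\alpha)/2n)^{1/2}\}$, as in one of the
procedures of \citet{ignatiadis}. At the end of Section \ref{sec:values}
we show that the resulting band obeys the lower bound (b) with $\kappa$
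replaced by the larger solution $\kappa'$ of $\sinh\kappa'=1/\tau$. It
is therefore not optimal.

Our last result concerns supersmooth errors with polynomial tails, such
as the non-normal symmetric stable laws and Student's laws.

\begin{cnd}\label{condk}
There are $0<\lambda<2$, $\mu>0$, $c>0$ and an integer $m\geq1$ such
that $k(u)\geq c(1+u^2)^{-m}$, the function $\phi_k$ has no zeros and is
$m$ times continuously differentiable for $|t|\geq1$, and as
$|t|\to\infty$
\[
\log|\phi_k(t)|\sim-|t|^\lambda/\mu,\qquad
\max_{j\leq m}|\phi_k^{(j)}(t)|\leq\exp\big(-(1+o(1))|t|^\lambda/\mu\big).
\]
\end{cnd}

\begin{theorem}\label{thm:stable}
Assume Conditions \ref{condf} and \ref{condk}. If $\lambda\geq1$, assume
also that $F$ has a density on $\R$ with $f(y)\geq c_1\exp(-c_2y^2)$ for
some $c_1,c_2>0$. Then (a) and (b) of Theorem \ref{thm:main} hold with
$h_n=(\frac12\mu\log n)^{-1/\lambda}$.
\end{theorem}

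So for $\lambda<1$ the tails of $F$ play no role. The variance of the
kernel estimator also changes from local to global behaviour at
$\lambda=1$, see \citet{vanesuh}. We do not treat $1\leq\lambda<2$ when
the tails of $F$ are lighter than normal. All statements on width are
first order asymptotics on a logarithmic scale, and we have not tried to
tune $\rho_n$ for small samples.

Several ingredients of the proofs are known. The factor $\pi$ comes from
Beurling's extremal majorant of a step function, see \citet{vaaler}, and
\citet{prawitz} for its probabilistic counterpart. Case (iv) is a noisy
version of the Chebyshev--Markov--Stieltjes inequalities, cf.\
\citet{lindsay}. Discrete distributions that are hard to tell from $F$
after normal smoothing are studied by \citet{ma}. The use of a Hellinger
modulus goes back to \citet{donoho}, its dual form appears in
\citet{juditsky} and \citet{polyanskiy}, and \citet{cai} judge
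confidence intervals at each individual function, in regression. The new
step is Lemma \ref{product}, together with its consequence Lemma
\ref{exponent}. It makes the upper and lower bounds meet although
neither of them can be computed for a general $F$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

From now on $n$ is large. The letters $c$ and $C$ denote positive
constants that change from line to line. They may depend on $F$, $J$,
$k$ and a fixed small $\eta>0$, but not on $n$, $x\in J$, $p\in\cP_n$ or
$\tF$. Order symbols are uniform in the same sense. We write
$\phi_\sigma(t)=\int e^{ity}d\sigma(y)$ for a finite signed measure or
integrable function $\sigma$. Put $\epsilon_n=1/(\ell\sqrt n)$,
\[
d(\tF)=\sup_I\Big|\sqrt{\tG(I)}-\sqrt{G(I)}\Big|,\qquad
H(\tF)=\big\|\sqrt{\tg}-\sqrt g\big\|_2,
\]
and
\[
\ow(x)=\sup_{d(\tF)\leq2\rho_n}\big(\tF(x)-F(x)\big),\qquad
\uw(x)=\sup_{H(\tF)<\epsilon_n}\big(\tF(x)-F(x)\big).
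\]
The triangle inequality in $L^2(I)$ gives $d\leq H$, so
$0\leq\uw\leq\ow$. Since $(\sqrt{\tg}-\sqrt g)^2$ is bounded both by
$(\tg-g)^2/g$ and by $|\tg-g|$, we have
\begin{equation}\label{hellinger}
H^2(\tF)\leq4\int\frac{D_1^2}{g}+2\int|D_2|
\qquad\text{whenever }\tg-g=D_1+D_2 .
\end{equation}
The first lemma contains all the probability that we need.

\begin{lemma}\label{reduction}
Inequality \eqref{coverage} holds for all $F$, $k$ and $n$. Assume
Condition \ref{condf}, and suppose that $\uw\sim\ow\sim\pi h_nf$
uniformly on $J$, both in the given model and in the reflected model
$-X=-Y-Z$ (with $J$, $h_n$ and $f$ reflected). Then (a) and (b) hold.
\end{lemma}

\begin{proof}
Intervals pick out at most $4n^2$ subsets of $2n$ points. By the
relative deviation inequalities of Vapnik and Chervonenkis, see Theorem
5.1 of \citet{boucheron}, the probability that
$|G_n(I)-G(I)|>t\max(G_n(I),G(I))^{1/2}$ for some $I$ is therefore at
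most $32n^2\exp(-nt^2/4)$. Take $t=4\rho_n/5$. Then with probability at
least $1-n^{-2}$
\[
\sup_I\big|\sqrt{G_n(I)}-\sqrt{G(I)}\big|\leq4\rho_n/5 .
\]
On this event $F\in\cC_n$, which gives \eqref{coverage}. Moreover
$\{H<\epsilon_n\}\subset\cC_n\subset\{d\leq2\rho_n\}$, so that
$\uw\leq U_n-F\leq\ow$. The Borel--Cantelli lemma gives (a) for $U_n$.

The value of $\uw$ does not change if we admit only $\tF$ with
infinitely differentiable densities. To see this, convolve $\tF$ with
the normal law with mean $-s$ and standard deviation $s^2$, and let
$s\downarrow0$. So there is such an $\tF$ with $H(\tF)<\epsilon_n$ and
$\tF(x_n)-F(x_n)\geq(1-\eta)\pi h_n(x_n)f(x_n)$. The laws of the sample
under $\tF$ and $F$ are within $\sqrt nH(\tF)\leq1/\ell$ in total
variation, which gives (b) for upper limits. Lower limits are handled by
reflection, using that $F$ is continuous on $J$.
\end{proof}

In the rest of this section we translate $F$ so that $x=0$. The idea is
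as follows. By duality, $\uw$ is large unless some $p\in\cP_n$ grows
quickly off the real axis. On the other hand, $\ow$ is small if the
Cauchy transform of $\tF-F$ decays quickly off the real axis. We will
show that the product of $p$ and this transform is nearly bounded, so
that the growth of the one forces the decay of the other.

We use a rescaled version $B$ of Beurling's function, see
\citet{vaaler}. It is entire of exponential type one, $B'$ is
integrable, and on the real line
\begin{equation}\label{beurling}
0\leq B(y)-\step(y)\leq\frac{C}{1+y^2},\qquad\int(B-\step)\,dy=\pi .
\end{equation}
Recall that a function of exponential type one that is bounded on $\R$
is $O(e^{|\im z|})$ in the plane. The next lemma disposes of low
frequencies.

\begin{lemma}\label{lowfreq}
Let $k$ be standard normal, with $\lambda=\mu=2$, or let it satisfy
Condition \ref{condk}. Let $\theta$ be a fixed entire function of
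exponential type at most one with $\theta'$ integrable, and let
$T=(1-\eta)(\mu\ell/2)^{1/\lambda}$. If $d(\tF)\leq2\rho_n$, then
$|\int\theta(Ty)\,d(\tF-F)(y)|\leq n^{-c}$.
\end{lemma}

\begin{proof}
Let $\chi_T$ be a smooth even function that equals one on $[-T,T]$,
vanishes outside $[-T-1,T+1]$ and has $|\chi_T'|\leq2$. By Wiener's
lemma $\chi_1/\phi_k$ is the Fourier transform of an integrable
function. The function $(\chi_T-\chi_1)/\phi_k$ and its derivative have
$L^2$ norms at most $\exp((1+o(1))T^\lambda/\mu)$. From
\begin{equation}\label{carlson}
\|K\|_1\leq C\big(\|\phi_K\|_2+\|\phi_K'\|_2\big)
\end{equation}
we get $\chi_T/\phi_k=\phi_K$ with $\|K\|_1\leq n^{1/2-c}$. The Fourier
transform of $w(y)=-T\theta'(-Ty)$ vanishes outside $[-T,T]$, so
$w=w*K*k$. Integration by parts shows that the integral in the lemma
equals $(w*(\tF-F))(0)=(w*K*(\tG-G))(0)$. Finally,
$\sup|\tG-G|\leq4\rho_n$.
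\end{proof}

The following lemma is a local form of the statement that functions with
disjoint spectra are orthogonal. Write $\delta_n=\ell^{-1/3}$ and
$\Delta_n=\{z:|z|<\delta_n\}$.

\begin{lemma}\label{pairing}
Let $c\sqrt\ell\leq T\leq C\ell$. There is an even function
$\chi:\R\to[0,1]$, vanishing for $|y|\geq\delta_n/2$ and at least
$1-\ell^{-2}$ for $|y|\leq\delta_n/16$, with the following property. Let
$P$ be analytic on $\Delta_n$ and let $\sigma$ be a finite signed measure
on $(-\delta_n,\delta_n)$. Let $S$ satisfy $\iint_{\Delta_n}|S|\leq C$
and $\bar\partial S=\pi\sigma$ on $\Delta_n$ in the sense of
distributions. Suppose that on $\Delta_n$
\[
|P(z)|\leq\ell^Ce^{T|\im z|},\qquad
|S(z)|\leq\ell^Ce^{-(1+\eta)T|\im z|},
\]
the second bound being required only for $|\im z|\geq1/\ell$. Then
$\int\chi P\,d\sigma=O(\ell^{-2})$.
\end{lemma}

\begin{proof}
Put $s=(\log\ell)/T$ and $v_0=\eta s^2T$. Then $\ell v_0\to\infty$,
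$v_0=o(\delta_n)$ and $\delta_n/s\geq\ell^{1/7}$. Let $\Lambda$ be the
convolution of the indicator of $[-\delta_n/8,\delta_n/8]$ with the
centred normal density of variance $s^2$. It is entire and
$|\Lambda(u+iv)|\leq e^{v^2/(2s^2)}\Lambda(u)$. Choose a smooth even
$\xi:\R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside
$(-1/2,1/2)$. Put $\Xi(u+iv)=\xi(u/\delta_n)\xi(v/v_0)$, and let $\chi$
be the restriction of $\Xi\Lambda$ to $\R$. Then
\[
\int\chi P\,d\sigma=-\frac1\pi\iint S\Lambda P\,\bar\partial\Xi\,du\,dv,
\qquad|\bar\partial\Xi|\leq C\ell .
\]
Where $\bar\partial\Xi\neq0$ we have $|v|\leq v_0/2$, and either
$|v|\geq v_0/4$ or $|u|\geq\delta_n/4$. In the first case
\[
|S\Lambda P|\leq\ell^C\exp\Big(\frac{v^2}{2s^2}-\eta T|v|\Big)
\leq\ell^C\exp\Big(-\frac3{16}\eta^2\log^2\ell\Big).
\]
In the second case $|\Lambda P|\leq\exp(C\log^2\ell-\delta_n^2/(128s^2))$,
and we use $\iint|S|\leq C$. Both contributions are smaller than any
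power of $\ell$.
\end{proof}

For the remainder of the section $k$ is standard normal and Condition
\ref{condf} holds.

\begin{lemma}\label{lower}
Let $c\sqrt\ell\leq T\leq C\ell$. If $|p(z)|\leq\ell^Ce^{T|\im z|}$ for
all $p\in\cP_n$ and $z\in\Delta_n$, then
$\uw(0)\geq(1-o(1))\pi f(0)/T$.
\end{lemma}

\begin{proof}
Write $w=\uw(0)$ and $\epsilon=\epsilon_n/\sqrt6$. Let $\cN$ be the set
of all $D_1+D_2$ with $\int D_1^2/g<\epsilon^2$ and
$\int|D_2|<\epsilon^2$. It is an open, convex and symmetric subset of
$L^1$. The set
\[
\big\{(\tg-g+D,\,t):\ \tF\text{ a distribution},\ D\in\cN,\
t<\tF(0)-F(0)\big\}
\]
is open and convex in $L^1\times\R$. It contains $(0,-1)$, and by
\eqref{hellinger} it does not contain $(0,w)$. By the Hahn--Banach
theorem there are $q\in L^\infty$ and $c_0\in\R$ such that
$c_0t-\int qD'<c_0w$ for all its elements $(D',t)$. The element $(0,-1)$
shows that $c_0>0$, so we may take $c_0=1$. Taking the supremum over $t$
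and $D$, we find that for every $\tF$
\[
\tF(0)-F(0)-\int(q*k)\,d(\tF-F)
+\epsilon\|q\|_{L^2(G)}+\epsilon^2\|q\|_\infty\leq w .
\]
The choice $\tF=F$ gives $\|q\|_{L^2(G)}\leq1/\epsilon$ and
$\|q\|_\infty\leq1/\epsilon^2$. Put $p=q*k+w+F(0)-\int q\,dG$. Choosing
point masses for $\tF$, we get
\begin{equation}\label{majorant}
p\geq\step,\qquad\int(p-\step)\,dF=w .
\end{equation}
In particular $p/\ell^3\in\cP_n$, so the growth bound applies to $p$.

Let $a=2\pi/((1+\eta)T)$, and let $\sigma$ be the measure with mass $a$
at each point of $a\mathbb{Z}$, minus Lebesgue measure. The function
$S(z)=\pi\cot(\pi z/a)+i\pi\operatorname{sign}(\im z)$ satisfies the
assumptions of Lemma \ref{pairing}. We apply that lemma to $P=p$ and to
$P=1$. As $\chi$ is even, up to terms of order $\ell^{-2}$ we obtain
\[
\int\chi p\,dy=a\sum_j\chi(ja)p(ja)\geq a\sum_{j\leq0}\chi(ja)
=\frac a2+\frac a2\sum_j\chi(ja)=\frac a2+\int_{-\infty}^0\chi\,dy .
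\]
Hence, by \eqref{majorant} and the continuity of $f$,
\[
w\geq\int\chi\,(p-\step)\,dF\geq(1-o(1))\frac{\pi f(0)}{(1+\eta)T}.
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

We will twice use a consequence of the two constants theorem for a half
disc. Let $\Phi$ be analytic in a disc with radius $\delta$ and real
centre $u$, with $|\Phi|\leq M$ on the real diameter and
$|\Phi|\leq CnM$ in the disc. For $|z-u|\leq2\delta/3$ the harmonic
measure of the semicircle is $O(|\im z|/\delta)$. Therefore
\begin{equation}\label{twoconst}
|\Phi(z)|=O(M)\qquad\text{if }|z-u|\leq2\delta/3
\text{ and }|\im z|=O(\delta/\ell).
\end{equation}

Fix a smooth probability density $\omega$ with support in $(-1,1)$ and
$\phi_\omega\geq0$, and put $\psi(y)=\phi_\omega(y/\ell^2)$. This is an
entire function with $0\leq\psi\leq1$ on $\R$ and $\psi=1+o(1)$ on the
unit disc. It serves to avoid conditions on the tails of $F$.

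\begin{lemma}\label{product}
Let $d(\tF)\leq2\rho_n$ and $\nu=\tF-F$, and define
\begin{equation}\label{cauchy}
S(z)=\int\frac{e^{-y^2/2}\psi(y)}{z-y}\,d\nu(y).
\end{equation}
Then $|p(z)S(z)|\leq\ell^C/|\im z|$ for all $p\in\cP_n$ and all non-real
$z$ with $|z|\leq1$.
\end{lemma}

\begin{proof}
We first bound the entire function $D=\tg-g$. Fix $u\in\R$ and put
$M(u)=\sqrt{g(u)/n}+1/n$. If $|v-u|\leq\ell^{-1/2}$, then
$k(v-y)\leq e^2k(u-y)+1/n$ for all $y$, as one sees by distinguishing
whether $|u-y|\leq2\sqrt\ell$. So $g(v)\leq e^2g(u)+1/n$, and for the
interval $I$ between $u$ and $v$
\[
\Big|\int_u^vD\Big|=|\tG(I)-G(I)|
\leq2\rho_n\big(2\sqrt{G(I)}+2\rho_n\big)\leq C\ell M(u).
\]
On the disc with centre $u$ and radius $\ell^{-1/2}$ this primitive of
$D$ is bounded by $C\leq CnM(u)$. By \eqref{twoconst} it is
$O(\ell M(u))$ on the disc with radius $\ell^{-3/2}$. Cauchy's estimates
now give
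\[
|D^{(j)}(u+it)|\leq\ell^CM(u),\qquad|t|\leq\ell^{-2},\quad j=0,1,2.
\]
Since $k(u-y)e^{ity}=e^{itu-t^2/2}k(u+it-y)$, we have
\[
D_\psi(u):=\int k(u-y)\psi(y)\,d\nu(y)
=\int\ell^2\omega(\ell^2t)\,e^{itu-t^2/2}D(u+it)\,dt .
\]
Two integrations by parts yield $|D_\psi(u)|\leq\ell^CM(u)/(1+u^2)$.
Hence for every bounded measurable $q$
\begin{equation}\label{test}
\int|qD_\psi|\leq\ell^C\big(n^{-1/2}\|q\|_{L^2(G)}+n^{-1}\|q\|_\infty\big).
\end{equation}

Now let $p=q*k\in\cP_n$ and
$P(z)=e^{z^2/2}p(z)=\int e^{zu}q(u)k(u)\,du$. As in the construction of
functions of the second kind for orthogonal polynomials, we split
\begin{equation}\label{split}
P(z)S(z)=\int\frac{p(y)\psi(y)}{z-y}\,d\nu(y)
+\int\frac{P(z)-P(y)}{z-y}\,e^{-y^2/2}\psi(y)\,d\nu(y).
\end{equation}
Because $p\psi\geq0$, we have
\[
\int p\psi\,d|\nu|\leq2\int p\psi\,dF+\int p\psi\,d\nu\leq2+\int qD_\psi .
\]
By \eqref{test} the first term in \eqref{split} is thus at most
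$\ell^C/|\im z|$ in modulus. For the second term we use the identities
\[
\frac{e^{zu}-e^{yu}}{z-y}=\int_0^ue^{z(u-v)}e^{yv}\,dv,\qquad
\int e^{yv-y^2/2}\psi(y)\,d\nu(y)=\frac{D_\psi(v)}{k(v)} .
\]
They show that it equals $\int q_zD_\psi$, where
\[
q_z(v)=\int_v^{\pm\infty}e^{z(u-v)}\frac{k(u)}{k(v)}\,q(u)\,du
\]
and the sign is that of $v$. For $v$ between $0$ and $u$ we have
$k(u)/k(v)\leq e^{-(u-v)^2/2}$. This justifies the use of Fubini's
theorem and gives $\|q_z\|_\infty\leq Cn$.

Next consider $g(v)/k(v)=\int e^{yv-y^2/2}dF(y)$ for $v\geq0$. The
integral over $y<0$ is at most one. The integral over $y\geq0$ increases
in $v$ and is at least $c$, by Condition \ref{condf}. The case $v\leq0$
is symmetric. So $g(v)/k(v)\leq Cg(u)/k(u)$ for $v$ between $0$ and $u$,
and consequently
\[
\sqrt{g(v)}\,\frac{k(u)}{k(v)}\leq C\sqrt{g(u)}\,e^{-(u-v)^2/4}.
\]
Young's inequality gives $\|q_z\|_{L^2(G)}\leq C\sqrt n$. By
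\eqref{test} the second term in \eqref{split} is at most $\ell^C$ in
modulus.
\end{proof}

Let $W\geq0$ be bounded and harmonic in $\{|z|<r,\ \im z>0\}$, with
boundary value zero on the diameter. Odd reflection and Poisson's
formula show that for $|z|\leq r/2$
\begin{equation}\label{slope}
W(z)=b\,\im z\,\big(1+O(|z|/r)\big),\qquad
b=\frac2{\pi r}\int_0^\pi W(re^{it})\sin t\,dt,
\end{equation}
with an absolute constant in the remainder. We call $b$ the slope of
$W$.

\begin{lemma}\label{exponent}
There is a number $b_n$, not depending on $p$ or $\tF$, with
$(1-o(1))/h_n(0)\leq b_n\leq C\ell$, such that for $|z|\leq r_n$, all
$p\in\cP_n$ and all $S$ as in Lemma \ref{product}
\begin{align}
|p(z)|&\leq\ell^C\exp\big((1+o(1))b_n|\im z|\big),\label{growth}\\
|S(z)|&\leq\ell^C\exp\big(-(1-o(1))b_n|\im z|\big)
\qquad\text{if }|\im z|\geq1/\ell.\label{decay}
\end{align}
\end{lemma}

\begin{proof}
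Fix $r\leq1/2$ such that $f\geq c$ on $[-2r,2r]$. Let $p\in\cP_n$. As
$|p(z)|\leq ne^{(\im z)^2/2}$, its Taylor polynomial of degree
$\lceil\ell\rceil$ is within $Cn3^{-\ell}\leq C$ of $p$ on the unit
disc. Nikolskii's inequality states that
\begin{equation}\label{nikolskii}
\max_I|Q|\leq CN^2|I|^{-1}\int_I|Q|
\end{equation}
for a polynomial $Q$ of degree at most $N\geq1$ and an interval $I$.
Since $\int_{-2r}^{2r}p\leq C$, it gives $p\leq C\ell^2$ on $[-2r,2r]$.
By \eqref{twoconst}, $|p(z)|\leq C\ell^2$ if $|\operatorname{Re}z|\leq r$
and $|\im z|\leq1/\ell$.

Let $\Omega$ be the upper half disc with centre $i/\ell$ and radius $r$.
Let $W_p$ be the bounded harmonic function on $\Omega$ with boundary
values $\log^+|p|$ on the arc and zero on the diameter. Then
$0\leq W_p\leq\ell+1$. Lemma \ref{product} and the trivial bound
$|S|\leq2/|\im z|$ give $|S|\max(1,|p|)\leq\ell^C$ on the closure of
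$\Omega$. By the maximum principle, on $\Omega$
\[
\log|p|\leq C\log\ell+W_p,\qquad\log|S|\leq C\log\ell-W_p .
\]
Let $b_n$ be the supremum over $p\in\cP_n$ of the slopes of $W_p$ at
$i/\ell$. Then $b_n\leq C\ell$, so the shift by $i/\ell$ changes
\eqref{slope} only by a bounded amount. This proves \eqref{growth} and
\eqref{decay} in the upper half plane, and the lower one follows by
conjugation. Finally \eqref{growth} gives
$1/h_n(0)\leq(1+o(1))b_n+Cr_n^{-1}\log\ell$, and the last term is
negligible by \eqref{universal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{universal} we have $b_n\geq(1-o(1))\sqrt\ell$. Lemma
\ref{lower} and \eqref{growth} give
$\uw(0)\geq(1-o(1))\pi f(0)/b_n$. We claim that
\begin{equation}\label{upper}
\ow(0)\leq(1+o(1))\,\pi f(0)/b_n .
\end{equation}
Let $T=(1-\eta)b_n$ and $T_0=\sqrt\ell/2\leq T$, and take $\chi$ from
Lemma \ref{pairing}. Fix a real function $\theta$ of exponential type at
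most one such that $\theta'$ is a Schwartz function, $\theta(-\infty)=1$
and $\theta(\infty)=0$. Define
\[
A(y)=\theta(T_0y)+\chi(y)\big(B(Ty)-\theta(T_0y)\big).
\]
Since $T_0\delta_n=\ell^{1/6}/2$, we have
$(1-\chi(y))(\theta(T_0y)-\step(y))=O(\ell^{-2})$ on $\R$, that is,
\begin{equation}\label{Aapprox}
A(y)=\step(y)+\chi(y)\big(B(Ty)-\step(y)\big)+O(\ell^{-2}).
\end{equation}
Let $d(\tF)\leq2\rho_n$ and $\nu=\tF-F$. We apply Lemma \ref{lowfreq} to
the first term of $A$. To the second term we apply Lemma \ref{pairing}
with $d\sigma=e^{-y^2/2}\psi\,d\nu$, with $S$ from \eqref{cauchy} and
with
\[
P(z)=\big(B(Tz)-\theta(T_0z)\big)e^{z^2/2}/\psi(z).
\]
Its assumptions hold by \eqref{decay}, because
$(1+\eta)T=(1-\eta^2)b_n$. Hence $\int A\,d\nu=O(\ell^{-2})$. Together
with \eqref{Aapprox} and \eqref{beurling} this gives
\[
\tF(0)-F(0)\leq\int\chi(y)\big(B(Ty)-\step(y)\big)\,dF(y)+O(\ell^{-2})
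\leq(1+o(1))\frac{\pi f(0)}T .
\]
As $\eta$ is arbitrary, \eqref{upper} follows. Thus
$\uw(0)\sim\ow(0)\sim\pi f(0)/b_n$.

It remains to show that $b_nh_n(0)\to1$. One inequality is in Lemma
\ref{exponent}. Suppose that $1/h_n(0)\leq(1-\eta)b_n$ along a sequence
of sample sizes and points of $J$. By \eqref{hn} and \eqref{growth},
every $p\in\cP_n$ then satisfies
\[
\log|p(z)|\leq C\log\ell+(1+o(1))b_n\im z-b_n\big(\im z-(1-\eta)r_n\big)^+
\]
on the boundary of the upper half disc with centre zero and radius
$r_n$. The harmonic extension of $(\im z-(1-\eta)r_n)^+$ to this half
disc has a slope $c_\eta\in(0,1)$ that depends only on $\eta$. Since
$\delta_n=o(r_n)$, the maximum principle and \eqref{slope} show that
Lemma \ref{lower} applies with $T=(1-c_\eta/2)b_n$. This contradicts
\eqref{upper}.

The assumptions and the definition of $h_n$ are invariant under
reflection, so Lemma \ref{reduction} completes the proof.
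\end{proof}

\section{Proof of Theorem \ref{thm:values}}\label{sec:values}

By \eqref{universal}, a factor $\ell^C$ in the supremum in \eqref{hn}
does not affect the asymptotics of $h_n$. If $F_1\leq CF_2$ as measures,
then $\cP_n(F_2)\subset C\cP_n(F_1)$, so the resolution of $F_1$ is at
most $1+o(1)$ times that of $F_2$. The formulas in (ii) and (iii) are
continuous in $\tau$. It is therefore enough to prove them for $f$
proportional to $\exp(-y^2/(2\tau^2))$ and $\exp(-|y/\tau|^\beta)$
respectively. In case (i), $F$ dominates a multiple of every normal law,
so (i) follows from \eqref{universal} and from (ii) with
$\tau\to\infty$.

\begin{proof}[Proof of (ii)]
Let $e_j$ be the Hermite functions, orthonormal in $L^2(\R)$. We use
three classical facts, see \citet{szego}, in particular Theorem 8.22.7.
The $e_j$ are uniformly bounded on $\R$. Uniformly on bounded subsets of
$\mathbb{C}$, with $c_j$ of exact order $j^{-1/4}$,
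\begin{equation}\label{hermite}
e_j(z)=c_j\Big(\cos\big(\sqrt{2j+1}\,z-j\pi/2\big)
+O\big(j^{-1/2}e^{\sqrt{2j+1}|\im z|}\big)\Big).
\end{equation}
Finally, by Mehler's formula, $\sum_je^{-\kappa j}e_j(u)e_j(y)$ is a
positive multiple of
$\exp(-\frac12(u^2+y^2)\coth\kappa+uy/\sinh\kappa)$.

Here $g$ is normal with variance $1+\tau^2$, and
$\tanh^2\kappa=1/(1+2\tau^2)$. Put
\[
a_1^2=\frac{1+2\tau^2}{2(1+\tau^2)}\tanh\kappa,\qquad
a_2^2=\frac{1+\tau^2}{\tau^2}\tanh\kappa,\qquad
T=a_2\sqrt{\ell/\kappa}.
\]
We have to show that $1/h_n(x)\sim T$. Since $a_1a_2=\sinh\kappa$,
Mehler's formula with parameters $\kappa$ and $2\kappa$ gives
\begin{equation}\label{mehler}
\frac{f(y)k(u-y)}{\sqrt{g(u)}}=c_0\sum_je^{-\kappa j}e_j(a_1u)e_j(a_2y),
\qquad\sum_je^{-2\kappa j}e_j^2(a_1u)=c_0'\,g(u).
\end{equation}
Hence for $p=q*k$
\begin{equation}\label{expansion}
f(z)p(z)=\sum_jp_je_j(a_2z),\qquad
p_j=c_0e^{-\kappa j}\int q(u)\sqrt{g(u)}\,e_j(a_1u)\,du .
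\end{equation}
If $p\in\cP_n$, then $|p_j|\leq C\sqrt ne^{-\kappa j}$ by the
Cauchy--Schwarz inequality. Also
$|p_j|=a_2|\int p(y)e_j(a_2y)\,dF(y)|\leq C$. We use the second bound for
$j\leq\ell/(2\kappa)$ and the first for larger $j$. By \eqref{hermite}
we obtain
\begin{equation}\label{normaltype}
|p(z)|\leq\ell^Ce^{T|\im z|},\qquad|z-x|\leq r_n .
\end{equation}

For the converse let $m=\lfloor\ell/(4\kappa)\rfloor$ and
$p(y)=e_m^2(a_2y/\sqrt2)/f(y)$. Then $p\geq0$ and $\int p\,dF\leq C$.
The function $fp$ is $\exp(-a_2^2y^2/2)$ times a polynomial of degree
$2m$. So it equals $\sum_{j\leq2m}p_je_j(a_2y)$, with
$\sum p_j^2\leq C$. By \eqref{expansion} we have $p=q*k$ for
\[
q(u)=\frac{a_1}{c_0\sqrt{g(u)}}\sum_{j\leq2m}e^{\kappa j}p_je_j(a_1u).
\]
Clearly $\int q^2dG\leq Ce^{4\kappa m}\leq Cn$. The Cauchy--Schwarz
inequality and the second identity in \eqref{mehler} give
$|q|\leq Ce^{4\kappa m}\leq Cn$. Thus $p/C\in\cP_n$, and by
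\eqref{hermite} $\log|p(x+ir_n)|\sim2a_2\sqrt m\,r_n\sim Tr_n$.
\end{proof}

\begin{proof}[Proof of (iii) and (iv)]
We treat (iv) as the case $\beta=\infty$, after a translation that makes
the support $[-\tau,\tau]$. Define a probability density on $[-1,1]$ by
\[
v(t)=\frac\beta\pi\int_{|t|}^1\frac{s^{\beta-1}}{\sqrt{s^2-t^2}}\,ds
\quad(\beta<\infty),\qquad
v(t)=\frac1{\pi\sqrt{1-t^2}}\quad(\beta=\infty),
\]
and put $V(z)=\int\log|z-t|\,v(t)\,dt+\log2+1/\beta$. For
$\beta=\infty$ we have $V=0$ on $[-1,1]$. For $\beta<\infty$ we have
$V(y)\leq\gamma|y|^\beta$ on $\R$, with equality on $[-1,1]$, see
Theorem IV.5.1 of \citet{saff}. In that case $v$ is bounded and
continuous, with $v(0)=\beta/(\pi(\beta-1))$.

Let $a_N=\tau(\gamma N)^{1/\beta}$, read as $\tau$ if $\beta=\infty$.
Then $NV(y/a_N)$ equals $|y/\tau|^\beta$, respectively zero, on
$[-a_N,a_N]$. The derivative of $V$ in the imaginary direction is $\pi$
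times the Poisson integral of $v$. So $V(y+is)\leq V(y)+C\sqrt s$ for
real $y$ and $0<s\leq1$, and if $z-x\to0$ and $N\to\infty$, then
\begin{equation}\label{potential}
NV(z/a_N)=O(1)+(1+o(1))\,T(N)|\im z|,\qquad
T(N)=\frac{\pi N}{a_N}\,v\Big(\frac x{a_N}\Big).
\end{equation}
The assertion of the theorem is that $1/h_n(x)\sim T(N_n)$, where
$N_n=\ell/((1-2/\beta)\log\ell)$. Note that if $N\sim tN_n$ for a fixed
$t>0$, then
\begin{equation}\label{degree}
(C\sqrt\ell/a_N)^N=n^{t/2+o(1)},\qquad(Ca_N/\sqrt N)^N=n^{-t/2+o(1)}.
\end{equation}

First let $N=\lceil(1+\eta)N_n\rceil$ and $p\in\cP_n$. If
$\beta=\infty$, we decrease $\tau$ slightly in this step, so that
$f\geq c$ on $[-\tau,\tau]$. From $g(u)\geq c\exp(-3u^2/4)$ and the
Cauchy--Schwarz inequality we get $|p(z)|\leq C\sqrt n\exp(C|z|^2)$. By
Cauchy's estimates on $|z|=\sqrt N$ and \eqref{degree}, the Taylor
polynomial $Q$ of $p$ of degree $N$ satisfies
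\[
|p(z)-Q(z)|\leq C\sqrt n\,(Ca_N/\sqrt N)^N=o(1),\qquad|z|\leq a_N .
\]
Hence $\int_{-a_N}^{a_N}|Q(y)|e^{-NV(y/a_N)}dy\leq C$. On subintervals
of length $1/\ell$ the weight varies by a bounded factor, so
\eqref{nikolskii} gives $|Q(z)|\leq\ell^Ce^{NV(z/a_N)}$ on
$[-a_N,a_N]$. The function $\log|Q(z)|-NV(z/a_N)$ is subharmonic and
bounded above off this interval, so the inequality holds for all $z$. By
\eqref{potential}, $1/h_n(x)\leq(1+o(1))T(N)$.

Next let $N=2m$ with $m=\lfloor(1-\eta)N_n/2\rfloor$. Let $t_j$ be the
$j/m$ quantile of $v$, and put
$Q(z)=(2e^{1/\beta})^m\prod_{j=1}^m(z-t_j)$. Integration by parts bounds
$|\log|Q(z)|-mV(z)|$ by the total variation of $t\mapsto\log|z-t|$ on
$[-1,1]$. Therefore
\begin{equation}\label{discrete}
\log|Q(z)|^2=NV(z)+O(\log\ell),\qquad|\im z|\geq\ell^{-2}.
\end{equation}
For real $y$ it follows that
$Q^2(y)\leq|Q(y+i\ell^{-2})|^2\leq\ell^Ce^{NV(y)}$. Define
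\[
p(y)=Q^2\big(a_N^{-1}\sqrt\ell\,\sin(y/\sqrt\ell)\big).
\]
If $\beta<\infty$, then
$0\leq p(y)\leq\ell^C\exp((\min(|y|,\sqrt\ell)/\tau)^\beta)$. If
$\beta=\infty$, then $p\leq\ell^C$ on $[-\tau,\tau]$. In both cases
$\int p\,dF\leq\ell^C$. Moreover $p$ is a trigonometric polynomial with
frequencies at most $N/\sqrt\ell$, and the moduli of its coefficients
sum to at most $(C\sqrt\ell/a_N)^N$. Hence $p=q*k$, where by
\eqref{degree}
\[
\sup|q|\leq(C\sqrt\ell/a_N)^Ne^{N^2/(2\ell)}\leq\sqrt n .
\]
So $p/\ell^C\in\cP_n$. For $z=x+ir_n$, the number
$\sqrt\ell\sin(z/\sqrt\ell)$ has real part $x+o(1)$ and imaginary part
$(1+o(1))r_n$. Now \eqref{discrete} and \eqref{potential} give
$1/h_n(x)\geq(1-o(1))T(N)$. Letting $\eta$ tend to zero completes the
proof.
\end{proof}

We end this section with the claim about the band based on Kolmogorov's
distance. In the proof of Lemma \ref{lower}, take for $\cN$ the open
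ball of radius $\epsilon_n$ in $L^1$, and for $w$ the supremum of
$\tF(x)-F(x)$ over all $\tF$ with $\tg-g\in\cN$. This produces
\eqref{majorant} with $p=q*k$ and $|q|\leq C\ell\sqrt n$. The kernel
$f(y)k(u-y)$ has a Mehler expansion as in \eqref{mehler}, with parameter
$\kappa'$, $a_1^2=\tanh\kappa'$ and $a_2^2=(1+\tau^{-2})\tanh\kappa'$.
Since $\|e_j\|_1\leq C(j+1)$, we obtain \eqref{normaltype} with
$T=a_2\sqrt{\ell/\kappa'}$, and so $w\geq(1-o(1))\pi f(x)/T$. Finally,
$\epsilon_n=o(n^{-1/2})$, so by the Dvoretzky--Kiefer--Wolfowitz
inequality each $\tF$ with $\tg-g\in\cN$ passes the test with
probability at least $1-\alpha-o(1)$.

\section{Proof of Theorem \ref{thm:stable}}

We again take $x=0$, and verify the assumptions of Lemma
\ref{reduction}. The hypotheses of the theorem are invariant under
reflection. With $T=(1-\eta)/h_n$, Lemma \ref{lowfreq} and
\eqref{beurling} give
\[
\ow(0)\leq n^{-c}+\int\big(B(Ty)-\step(y)\big)\,dF(y)
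=(1+o(1))\frac{\pi f(0)}T .
\]

For the lower bound we replace part of $F$ by a lattice. Choose an even
Schwartz function $\Psi$ with $0\leq\Psi\leq\Psi(0)=1$ and
$(1-\eta)f(0)\Psi(y)\,dy\leq dF(y)$, such that $\phi_\Psi$ and its first
$m$ derivatives are $O(\exp(-c|t|^{\lambda'}))$ for some
$\lambda'>\lambda$. If $\lambda<1$, a Gevrey function with small support
will do. If $\lambda\geq1$, take $\Psi(y)=\exp(-y^2/s^2)$ with $s$
small. The same $\Psi$ serves for all points of $J$. Now let
$T=(1+2\eta)/h_n$ and $a=2\pi/T$. Let $\sigma$ be the measure with mass
$a$ at each point of $a\mathbb{Z}$, minus Lebesgue measure, and put
$d\nu=(1-\eta)f(0)\Psi\,d\sigma$. By Poisson's summation formula
\[
\phi_\nu(t)=(1-\eta)f(0)\sum_{j\neq0}\phi_\Psi(t+jT).
\]
This function and its first $m$ derivatives are bounded on $\R$, and are
$O(n^{-2})$ for $|t|\leq(1+\eta)/h_n$. In particular
$\nu(\R)=O(n^{-2})$. The measure $\tF=(F+\nu)/(1+\nu(\R))$ is a
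probability distribution. Since $\nu$ is symmetric,
\[
\tF(0)-F(0)=\tfrac12\nu(\{0\})+O(n^{-2})
=(1-\eta)\frac{\pi f(0)}T+O(n^{-2}).
\]

It remains to check that $H(\tF)<\epsilon_n$. With $\chi_1$ as in the
proof of Lemma \ref{lowfreq}, let $D_1$ have Fourier transform
$(1-\chi_1)\phi_k\phi_\nu$, and put $D_2=\tg-g-D_1$. By \eqref{carlson},
$\chi_1\phi_\nu$ is the transform of a function with $L^1$ norm
$O(n^{-2})$. Hence $\int|D_2|=O(n^{-2})$. Condition \ref{condk} implies
$g(u)\geq c(1+u^2)^{-m}$, so by Plancherel's identity
\[
\int\frac{D_1^2}g\leq C\sum_{j=0}^m\big\|\phi_{D_1}^{(j)}\big\|_2^2
\leq O(n^{-4})+n^{-(1+\eta)^\lambda+o(1)}.
\]
Thus $H(\tF)<\epsilon_n$ by \eqref{hellinger}. As $\eta$ is arbitrary,
$\uw(0)\sim\ow(0)\sim\pi h_nf(0)$, which proves the theorem.\qed

\end{document}
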